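\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Noisy threshold and noisy leaky integrate-and-fire models:\\
a short proof of the integral transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variability of a neuron may be placed in its membrane potential, which leads to a Fokker-Planck equation, or in its firing mechanism, which leads to an age-structured system. Dumont, Henry and Tarniceriu showed that an integral transform sends the solution of the second problem to the solution of the first. Their setting is that of unconnected neurons with constant parameters, a hazard given by the first passage problem, and initial data related by the transform. We give a short proof of this theorem, valid for every integrable initial age density. Written in terms of the time of the last spike, the transform is a convolution, and one application of Fubini's theorem shows that it produces a weak solution. An explicit Gaussian test function then shows that there is no other. Combined with the classical renewal theorem, the argument also gives convergence to equilibrium in $L^1$ from every initial probability density.
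\end{abstract}

\section{Introduction}

The same stimulus, presented twice to a neuron, produces two different spike trains \cite{Faisal}. Two descriptions of this variability are in common use. In the noisy leaky integrate-and-fire (NLIF) model, the potential diffuses until it meets a fixed threshold, and its density obeys a Fokker-Planck (FP) equation with reset \cite{Burkitt,CCP}. In the escape-rate model, the neuron fires at random, at a rate that depends on its \emph{age}, the time since its last spike. The density of ages then obeys an age-structured (AS) system \cite{GK}.

Plesser and Gerstner \cite{PG} found an approximate correspondence between the two descriptions. An exact one is due to Dumont, Henry and Tarniceriu \cite[Proposition 1]{DHT1}: for a suitable hazard, the FP density is an integral transform of the AS density. Their proof divides the AS density by the survivor function, differentiates the quotient, and uses it as a test function in the first passage problem. For this the initial quotient is taken in $H^1$, with a compatibility condition at age zero. The same authors later studied the converse direction \cite{DHT2}, and recovered the transform from a joint density of age and potential by a computation that they present as formal \cite{DHT3}.

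These arguments check that the transform is \emph{a} solution of the FP equation. To identify it with a \emph{given} solution, one also needs uniqueness, which they do not prove. For classical solutions, uniqueness is obtained in \cite{CGGS} through a Stefan-like problem. For weak solutions of a related model with superlinear drift, it is obtained in \cite{PRS} by regularization.

Here we prove the theorem in two short steps. The first replaces the computations of \cite{DHT1,DHT3} by a single integration over the time of the last spike. Since the AS density is never differentiated, no smoothness or boundary compatibility is asked of it, and no equation in three variables is introduced. The second step proves uniqueness from the fact that there is no mass above the threshold. It uses only the Gaussian kernel of the free Ornstein-Uhlenbeck process, and no regularity theory.

The ingredients are classical, and our contribution is the proof obtained by combining them. Decomposing a density according to past firing times goes back to Feller's return processes \cite{Feller}. It is standard for spiking neurons \cite{GK}, and it is used in \cite{LWZZ} to construct classical solutions of the FP equation. The expression of the AS solution along characteristics already appears in \cite{DHT1}. Duhamel formulas and Volterra equations for the firing rate are used in \cite{CGGS,CCR,DPSZ}. Comparing with the free process beyond a barrier is the idea behind Fortet's equation for first passage densities \cite{Fortet}; see \cite{Peskir} for its integrated forms and \cite{BNR} for equations of the second kind. We apply that idea, by duality, to the difference of two weak solutions.

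Sections \ref{sFP} to \ref{sAS} recall the FP equation, the first passage problem and the AS system. The main result, Proposition \ref{main}, is stated and proved in Section \ref{sLink}. Section \ref{sAsym} turns to large times. Table \ref{tab} collects the notation.

\begin{table}[h]
\centering
\begin{tabular}{|c||l|}
\hline
\textbf{Symbol} & \textbf{Meaning}\\
\hline
$\mu\in\R$, $\sigma>0$, $v_r<1$ & Bias current, noise intensity, reset potential (all constant)\\
$p(t,v)$, $r(t)$ & Density and firing rate in the FP equation\\
$n(t,a)$, $b(t)$ & Density and firing rate in the AS system\\
$q(a,v)$ & Density of the potential at age $a$, before the next spike\\
$I(a)$, $P(a)$, $S(a)$ & Inter-spike interval density, survivor function, hazard\\
$\la f,g\ra$ & $\int_{-\infty}^1 f(v)g(v)\dd v$\\
\hline
\end{tabular}
\caption{Notation.}\label{tab}
\end{table}

\section{The NLIF model (Fokker-Planck formalism)}\label{sFP}

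Between spikes, the normalized potential follows the Ornstein-Uhlenbeck equation
$\mathrm{d}v=(\mu-v)\dd t+\sigma\dd W$. When it reaches $1$, the neuron fires and restarts from $v_r$. The generator of the diffusion and its formal adjoint are
\[
L\varphi=(\mu-v)\partial_v\varphi+\frac{\sigma^2}{2}\partial_v^2\varphi,
\qquad
L^*p=-\partial_v[(\mu-v)p]+\frac{\sigma^2}{2}\partial_v^2p .
\]
The density of a population of independent neurons solves, for $v<1$ and with no flux at $-\infty$,
\begin{equation}\label{FP}
\left\{
\begin{array}{l}
\partial_tp-L^*p=r(t)\,\delta(v-v_r),\\[3pt]
p(t,1)=0,\qquad r(t)=-\frac{\sigma^2}{2}\partial_vp(t,1),\qquad p(0,\cdot)=p_0 .
\end{array}\right.
\end{equation}

If threshold and reset are removed, a potential started at $v$ has at time $a$ the Gaussian density $w\mapsto G_a(v,w)$, with
\begin{equation}\label{gauss}
\text{mean }\ \mu+(v-\mu)e^{-a}
\qquad\text{and variance }\ \sigma_a^2=\frac{\sigma^2}{2}(1-e^{-2a}).
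\end{equation}
It satisfies the backward equation $\partial_aG=LG$, where $L$ acts on $v$.

\section{The first passage time and the survivor function}\label{sISI}

Follow a neuron from one spike to the next. The density $q\ge0$ of its potential and the density $I\ge 0$ of the inter-spike interval solve, again with no flux at $-\infty$,
\begin{equation}\label{FPT}
\left\{
\begin{array}{l}
\partial_aq-L^*q=0,\\[3pt]
q(a,1)=0,\qquad I(a)=-\frac{\sigma^2}{2}\partial_vq(a,1),\qquad q(0,\cdot)=\delta(\cdot-v_r).
\end{array}\right.
\end{equation}
The survivor function $P(a)=\int_{-\infty}^1q(a,v)\dd v$ is positive, and
\begin{equation}\label{surv}
P(0)=1,\qquad P'=-I .
\end{equation}
We set $q=0$ and $I=0$ for $a<0$.

\section{The noisy threshold model (age-structure formalism)}\label{sAS}

In the escape-rate model, a neuron of age $a$ fires at rate $S(a)=I(a)/P(a)$, and its age returns to zero. The density of ages solves
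\begin{equation}\label{AS}
\left\{
\begin{array}{l}
\partial_tn+\partial_an+S(a)n=0,\\[3pt]
n(t,0)=b(t)=\int_0^\infty S(a)n(t,a)\dd a,\qquad n(0,\cdot)=n_0 .
\end{array}\right.
\end{equation}
As usual \cite{Iannelli}, this system is understood along characteristics, with $n_0\in L^1(0,\infty)$ and $b\in L^1(0,T)$, where $T>0$ is arbitrary.

By \eqref{surv}, $S=-P'/P$, so the first line of \eqref{AS} says that $n/P$ depends only on $s=t-a$, the time of the last spike. Extend $b$ to negative times by $b(s)=n_0(-s)/P(-s)$. Then \eqref{AS} reads
\begin{equation}\label{char}
n(t,a)=P(a)\,b(t-a),\qquad
b(t)=\int_{-\infty}^T I(t-s)\,b(s)\dd s\quad\text{for a.e. }t\in(0,T).
\end{equation}

\section{The link between the AS and FP problems}\label{sLink}

The transform of \cite{DHT1} is
\[
(Fm)(v)=\int_0^\infty\frac{q(a,v)}{P(a)}\,m(a)\dd a,\qquad m\in L^1(0,\infty).
\]
Each $q(a,\cdot)/P(a)$ is a probability density, so $F$ is well defined and $\|Fm\|_1\le\|m\|_1$.

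\begin{proposition}\label{main}
Let $n_0\in L^1(0,\infty)$, and let $n$ be a solution to \eqref{AS} on $[0,T]$, with firing rate $b$. If $p_0=Fn_0$, then $(Fn,b)$ is a weak solution to \eqref{FP}, and it is the only one. Thus every weak solution $(p,r)$ with this initial datum satisfies, almost everywhere,
\begin{equation}\label{result}
p(t,v)=\int_0^\infty\frac{q(a,v)}{\int_{-\infty}^1q(a,w)\dd w}\,n(t,a)\dd a,
\qquad r(t)=b(t).
\end{equation}
\end{proposition}

\begin{remark}
By \eqref{char} and the continuity of translations in $L^1$, the map $t\mapsto n(t,\cdot)$ is continuous in $L^1$. Hence $p$ has a representative that is continuous in $L^1$, and for it $p(t,\cdot)=Fn(t,\cdot)$ at every $t\in[0,T]$.
\end{remark}

Before the proof, we specify the weak formulations. A \emph{test function} is a function $\varphi\in C^\infty([0,T]\times\R)$ with $\varphi(T,\cdot)=0$ that decays, together with its derivatives, faster than any power of $|v|$, uniformly in $t$. Nothing is imposed on it at $v=1$. We write $D\varphi=-\partial_t\varphi-L\varphi$.

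\begin{definition}\label{weak}
A pair $(p,r)$, with $p/(1+v^2)\in L^1((0,T)\times(-\infty,1))$ and $r\in L^1(0,T)$, is a weak solution to \eqref{FP} if, for every test function,
\begin{equation}\label{wp}
\int_0^T\la p(t),D\varphi(t)\ra\dd t+\int_0^Tr(t)\varphi(t,1)\dd t
=\int_0^Tr(t)\varphi(t,v_r)\dd t+\la p_0,\varphi(0)\ra .
\end{equation}
\end{definition}

This is the identity of \cite[Definition 1]{DHT1}. There $p$ and $r$ are also required to be nonnegative and square integrable, and the class of test functions contains ours. Every solution in that sense is therefore covered by Proposition \ref{main}.

The weak form of \eqref{FPT} is obtained in the same way. For a neuron whose last spike was at time $s<T$, multiply the equation for $q(t-s,v)$ by $\varphi(t,v)$ and integrate by parts over $\max(s,0)<t<T$, $v<1$:
\begin{equation}\label{wq}
\int_0^T\la q(t-s),D\varphi(t)\ra\dd t+\int_0^TI(t-s)\varphi(t,1)\dd t
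=\begin{cases}
\varphi(s,v_r), & 0\le s<T,\\
\la q(-s),\varphi(0)\ra, & s<0 .
\end{cases}
\end{equation}
Equivalently, \eqref{wq} is It\^o's formula for the potential stopped at the threshold.

\begin{proof}[Proof of Proposition \ref{main}]
\emph{Step 1: integrate over the time of the last spike.}
By \eqref{char}, the transform is a convolution:
\[
Fn(t)=\int_{-\infty}^Tq(t-s)\,b(s)\dd s,\qquad p_0=\int_{-\infty}^0q(-s)\,b(s)\dd s .
\]
Multiply \eqref{wq} by $b(s)$ and integrate over $s<T$. Since $\int I(t-s)b(s)\dd s=b(t)$, the result is exactly \eqref{wp} for the pair $(Fn,b)$.

Fubini's theorem applies because, with $s^-=\max(-s,0)$, \eqref{surv} gives
\[
\int_0^T\big(\|q(t-s)\|_1+I(t-s)\big)\dd t\le(T+1)P(s^-),
\]
while $\int_{-\infty}^T|b(s)|P(s^-)\dd s=\|n_0\|_1+\|b\|_{L^1(0,T)}<\infty$. The same bound shows that $Fn$ is integrable.

\medskip
\emph{Step 2: look above the threshold.}
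Let $(u,\rho)$ be the difference of two weak solutions with the same initial datum, and set $u=0$ for $v>1$. For $g\in C_c^\infty((0,T)\times\R)$, let
\[
\varphi(t,v)=\int_t^T\!\!\int_\R G_{\tau-t}(v,w)\,g(\tau,w)\dd w\dd\tau
=\int_0^T\mathbb{E}\,g\big(t+a,\ \mu+(v-\mu)e^{-a}+\sigma_aZ\big)\dd a,
\]
where $Z$ is a standard normal variable and $g$ is extended by zero. The second expression shows that $\varphi$ is a test function, and the backward equation gives $D\varphi=g$. Since $g$ is arbitrary, \eqref{wp} yields
\begin{equation}\label{duh}
u(\tau,w)=\int_0^\tau\big[G_{\tau-t}(v_r,w)-G_{\tau-t}(1,w)\big]\rho(t)\dd t
\qquad\text{a.e. in }(0,T)\times\R .
\end{equation}
Integrate over $w>1$, where $u$ vanishes. With $*$ the convolution on $(0,T)$, we get
\[
k*\rho=0,\qquad k(a)=\int_1^\infty\big[G_a(1,w)-G_a(v_r,w)\big]\dd w=\mathcal N(z)-\mathcal N(z-y).
\]
Here $\mathcal N$ is the standard normal distribution function and, by \eqref{gauss},
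\[
z=\frac{\sqrt2\,(\mu-1)}{\sigma}\sqrt{\tanh(a/2)},\qquad
y=\frac{\sqrt2\,(1-v_r)}{\sigma\sqrt{e^{2a}-1}} .
\]
As $a\to0$, the term $\mathcal N(z)$ tends to $\frac12$ with derivative $O(a^{-1/2})$. The term $\mathcal N(z-y)$ and its derivative tend to $0$, because $y\sim ca^{-1/2}$ with $c>0$. Hence $k(0^+)=\frac12$ and $k'\in L^1(0,T)$, and differentiating $k*\rho=0$ gives $\rho=-2k'*\rho$. In the norm $\|f\|_\lambda=\int_0^Te^{-\lambda t}|f(t)|\dd t$, it follows that
\[
\|\rho\|_\lambda\le2\|k'\|_\lambda\|\rho\|_\lambda .
\]
Since $\|k'\|_\lambda\to0$ as $\lambda\to\infty$, we conclude that $\rho=0$. Then $u=0$ by \eqref{duh}.
\end{proof}

The stationary states correspond as a special case. The inter-spike interval is almost surely finite and has finite mean \cite{Siegert}. Thus $\int_0^\infty I=1$, and $r_\infty=\big(\int_0^\infty P\big)^{-1}$ is positive. The constant function $b=r_\infty$ satisfies \eqref{char}, so $n_\infty=r_\infty P$ is a stationary solution to \eqref{AS}. By Proposition \ref{main},
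\[
p_\infty=Fn_\infty=r_\infty\int_0^\infty q(a,\cdot)\dd a
\]
is a stationary solution to \eqref{FP}.

\section{Behavior for large times}\label{sAsym}

When $p_0$ is not of the form $Fn_0$, the transform still describes the limit of $p$. This is Proposition 2 of \cite{DHT1}. As in that paper, we take the convergence of the age distribution from the classical theory. We use it in the following form, which played no part in Section \ref{sLink}.

\medskip
\noindent\textbf{Renewal theorem} \cite[Chapters VI and VII]{Asmussen}.
\emph{Consider a renewal process whose first epoch is almost surely finite, and whose later intervals have a density, a finite mean and survivor function $P$. As $t\to\infty$, the law of the time since the last renewal converges in total variation to the law with density $P/\int_0^\infty P$.}

\begin{proposition}\label{asym}
For every probability density $p_0$ on $(-\infty,1)$, problem \eqref{FP} has a unique weak solution, defined for all times, and $\|p(t,\cdot)-Fn_\infty\|_1\to0$ as $t\to\infty$.
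\end{proposition}

\begin{proof}
Start the Ornstein-Uhlenbeck process from the law $p_0$ and absorb it at the threshold. Let $q_0(t,\cdot)$ be its density and $I_0$ the density of the absorption time. The process is recurrent, so $\int_0^\infty I_0=1$ and $\|q_0(t)\|_1=\int_t^\infty I_0\to0$. As in \eqref{wq},
\begin{equation}\label{wq0}
\int_0^T\la q_0(t),D\varphi(t)\ra\dd t+\int_0^TI_0(t)\varphi(t,1)\dd t=\la p_0,\varphi(0)\ra .
\end{equation}

Consider the renewal process whose first epoch has density $I_0$ and whose later intervals have density $I$. Its renewal density $r=\sum_{j\ge0}I_0*I^{*j}$ is locally integrable and satisfies $r=I_0+I*r$. Integrate \eqref{wq} against $r(s)$ over $0<s<T$, and add \eqref{wq0}. This shows that
\[
p(t)=q_0(t)+Fm(t),\qquad m(t,a)=P(a)\,r(t-a)\,\mathbf 1_{\{a<t\}},
\]
is a weak solution with firing rate $r$, for every $T$. By Step 2, it is the only one.

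Finally, $m(t,\cdot)$ is the density of the time since the last renewal, on the event that a renewal has occurred before $t$. The probability of this event tends to $1$, so the renewal theorem gives $\|m(t)-n_\infty\|_1\to0$. Therefore
\[
\|p(t)-Fn_\infty\|_1\le\|q_0(t)\|_1+\|m(t)-n_\infty\|_1\longrightarrow0 .\qedhere
\]
\end{proof}

\section{Conclusions and perspectives}

The correspondence between the two noise models comes down to two observations. Both densities are superpositions, over the time of the last spike, of a single inter-spike evolution. Moreover, the absence of mass above the threshold determines the firing rate. Neither observation asks anything of the initial age density beyond integrability.

We have considered only unconnected neurons with constant parameters. Step 1 uses the invariance of the equation under time shifts but not the form of the drift, while Step 2 uses the explicit Gaussian kernel. For the time-dependent input studied in \cite{DHT3}, the convolutions would have to be replaced by kernels depending on two times. We have not treated that case, nor that of connected networks.

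\noindent\emph{Correction to reference \cite{BNR}: the year is 1987, and the mention of a 2024 reprint is an error.}

\end{document}
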